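# Optimal Gap Terms for PAC Learning in Tree MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Tree Markov Decision Problem (T-MDP), a single path leads from the start to each state. Shah et al. recently bounded the number of episodes needed to find an $\epsilon$-optimal policy with probability $1-\delta$. Their bound sums one gap term per terminal state $\sigma\in\Sigma$, each of order at least $|\Sigma|(\log\frac1\delta+|\mathcal S|\log|\mathcal A|)/(\Delta^\epsilon_\sigma)^2$. We reduce this term to $(1+q(\sigma)\log\frac1\delta)/(\Delta^\epsilon_\sigma)^2$, up to the iterated logarithm familiar from bandits, where $q(\sigma)$ is the probability of reaching $\sigma$. No smaller gap term is possible. Our algorithm is efficient and does not need to know the rewards. It also attains the worst-case sample complexity, which we determine up to a universal constant: $\Theta\big((|\Sigma|+\sum_\sigma q(\sigma)\log\frac1\delta)/\epsilon^2\big)$, whatever the horizon.

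## 1 Introduction

PAC learning in multi-armed bandits is well understood. An arm with gap $\Delta$ costs about $\Delta^{-2}\log\frac1\delta$ samples, and no union bound over arms has to be paid for [2, 3]. Guarantees for sequential problems are much looser. They usually carry powers of the horizon, logarithms of the number of states or policies, and large lower-order terms.

In this paper, we remove these overheads for T-MDPs, which model a player with perfect recall facing a fixed opponent. Our starting point is the \textsc{Lucb-T} algorithm of Shah, Anandanarayanan, Moharir and Kalyanakrishnan [1]. Their Theorem 9 bounds its expected number of episodes by

$$O\Bigg(\sum_{\sigma\in\Sigma}\frac{|\Sigma|}{(\Delta^\epsilon_\sigma)^2}\Big(\log\frac1\delta+\log\sum_{\sigma'\in\Sigma}\frac1{(\Delta^\epsilon_{\sigma'})^2}+|\mathcal S|\log|\mathcal A|\Big)\Bigg).$$

They also outline a variant without the leading factor $|\Sigma|$. With the same gaps, we prove the bound

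$$O\Bigg(\sum_{\sigma\in\Sigma}\frac{1+q(\sigma)\,\ell(\Delta^\epsilon_\sigma)}{(\Delta^\epsilon_\sigma)^2}\Bigg),\qquad \ell(g):=\ln\frac{2+\min\{\ln(1/g),\ \ln(g/\epsilon)\}}{\delta}.\tag{1}$$

The gap term no longer depends on the size of the tree. Moreover, the cost of confidence is *multiplied* by the reach probability $q(\sigma)$, so rarely reached states pay less of it than bandit arms do.

The main technical challenge is that, without a union bound, the empirically best policy can be badly overrated. We therefore ask for a confidence bound only on the optimal policy, and show that overrated policies cannot be played often. In summary, our contributions are

1. a confidence bound that holds for all play counts simultaneously, at no extra cost (Theorem 2);
2. an efficient algorithm that does not require known rewards (Section 4.1);
3. an upper bound that implies (1) and uses sharper gaps (Theorem 5); and
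4. lower bounds showing that the gap term and the resulting worst-case rate are optimal (Theorem 8).

## 2 Problem Description

### 2.1 Tree Markov Decision Problems

A T-MDP has finite sets $\mathcal S$ of non-terminal states and $\Sigma$ of terminal states. Each $s\in\mathcal S$ offers a non-empty subset of the actions $\mathcal A$. Every state except the root $s_1$ is a child of exactly one state-action pair. Taking $a$ in $s$ leads to the child $s'$ with probability $p(s,a,s')$, which may be zero.

An episode that ends in $\sigma\in\Sigma$ yields a return in $[0,1]$. The return is drawn independently from a law that depends only on $\sigma$ and has mean $\rho(\sigma)$. The agent knows the tree, but neither $p$ nor these laws. The model of [1] is the special case of known, deterministic returns.

Let $q(s)$ be the product of the transition probabilities on the path to a state $s$. A deterministic policy $\pi$ is *consistent* with $\sigma$ if it takes every action on the path to $\sigma$. Let $X(\pi)$ be the set of such terminal states. We identify policies that have the same $X(\pi)$. An episode under $\pi$ ends in $\sigma\in X(\pi)$ with probability $q(\sigma)$, so

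$$\sum_{\sigma\in X(\pi)}q(\sigma)=1,\qquad V(\pi)=\sum_{\sigma\in X(\pi)}q(\sigma)\rho(\sigma).$$

Fix an optimal policy $\pi^\star$, and put $\Delta_\pi:=V(\pi^\star)-V(\pi)$. For a function $f$ and a set $F$, write $f(F):=\sum_{\sigma\in F}f(\sigma)$.

The quantity $Q:=q(\Sigma)\in[1,|\Sigma|]$ is the expected number of terminal states that remain reachable once all chance outcomes are drawn in advance. On a complete tree of depth $H$ with $B$ children per action, $|\Sigma|=(|\mathcal A|B)^H$, whereas $Q=|\mathcal A|^H$.

### 2.2 The PAC Problem

The agent receives $\epsilon,\delta\in(0,1)$ and plays complete episodes from $s_1$. It must stop after an almost surely finite number $\tau$ of episodes and return a policy $\hat\pi$. It is *$(\epsilon,\delta)$-PAC* if $\mathbb P\{\Delta_{\hat\pi}>\epsilon\}\le\delta$ on every instance. Its sample complexity is $\mathbb E[\tau]$. Throughout, $O(\cdot)$ hides only universal constants.

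## 3 Confidence Bounds on $V(\pi)$

### 3.1 Bottom-up View of $V(\pi)$

When an episode ends in $\sigma$ with return $r$, we record a *loss at $\sigma$* with probability $1-r$. Put $c(\sigma):=q(\sigma)(1-\rho(\sigma))\le q(\sigma)$. Then

$$V(\pi)=1-c(X(\pi)),\qquad c(X(\pi))\le1.$$

To *play a policy for duration $d$* is to play it for a Poisson number of episodes with mean $d$. The policy may be randomised. If it is consistent with $\sigma$ with probability $x(\sigma)$, we advance a *clock* $n(\sigma)$ by $d\,x(\sigma)$. We add the new losses at $\sigma$ to a *count* $N(\sigma)$.

By Poisson thinning, given the past, the numbers of new losses are independent Poisson variables with means $d\,x(\sigma)c(\sigma)$. Hence, under any adaptive choice of policies, we may take
$$N(\sigma)=P_\sigma(n(\sigma)),$$
where the $P_\sigma$ are *independent* Poisson processes with rates $c(\sigma)$. We shall use the standard tail bound

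$$\mathbb P\{\mathrm{Poisson}(\mu)\le\mu-z\}\le e^{-z^2/(2\mu)}\qquad(z\ge0).\tag{2}$$

### 3.2 Weighted Exploration

For the rest of this section, fix a non-empty set $U\subseteq\Sigma$, weights $w:U\to[1,\infty)$, an accuracy $\lambda\in(0,1)$, and $L>0$. Put

$$M:=\lambda^{-2},\qquad \eta:=L/\lambda,\qquad X_U(\pi):=X(\pi)\cap U.$$

Let $w(s)$ and $w(s,a)$ be the total weight in the subtrees of $s$ and $(s,a)$. Consider the randomised policy that takes $a$ in $s$ with probability $w(s,a)/w(s)$, and acts arbitrarily if $w(s)=0$. To *spread $w$* is to reset all clocks and counts, and then play this policy for duration $Mw(U)$. This is a weighted form of balanced exploration [5, 6, 7].

**Lemma 1.** *The clocks $n_0$ obtained by spreading $w$ satisfy, for every policy $\pi$,*
$$\sum_{\sigma\in X_U(\pi)}\frac{w(\sigma)}{n_0(\sigma)}\le\lambda^2 .$$
*In particular, $n_0(\sigma)\ge M$ for all $\sigma\in U$.*

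*Proof.* Let $x(\sigma\mid s)$ be the product of the action probabilities on the path from $s$ to $\sigma$. Let $f(s)$ be the sum of $w(\sigma)/x(\sigma\mid s)$ over those $\sigma\in U$ whose path from $s$ follows $\pi$. We claim that $f(s)\le w(s)$. This is clear if $s$ is terminal or $w(s,\pi(s))=0$. Otherwise, induction over the children $s'$ of $(s,\pi(s))$ gives
$$f(s)=\frac{w(s)}{w(s,\pi(s))}\sum_{s'}f(s')\le w(s).$$
Now use $n_0(\sigma)=Mw(U)\,x(\sigma\mid s_1)$. The last claim follows by choosing $\pi$ consistent with $\sigma$. ∎

### 3.3 Upper Confidence Bound

Define the loss of $\pi$ on $U$, and its estimate from the current clocks and counts:

$$C(\pi):=c(X_U(\pi)),\qquad \widehat C(\pi):=\sum_{\sigma\in X_U(\pi)}\frac{N(\sigma)}{n(\sigma)+\eta}.$$

Adding $\eta$ to the denominator is the implicit exploration device of [8], used for games in [9]. The next theorem bounds the loss of a policy from below, and hence its value from above.

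**Theorem 2 (Confidence bound for all play counts).** *Fix a policy $\pi$. With probability at least $1-e^{-L}$, the inequality $\widehat C(\pi)\le C(\pi)+3\lambda$ holds at all times after $w$ is spread, whatever is played.*

*Proof.* We first treat a single $\sigma\in U$, and drop it from the notation.

*A reverse martingale.* For $n\ge n_0$, let $Y_n:=e^{-\eta c}(1+\eta/n)^{P(n)}$. The Poisson generating function gives $\mathbb E[Y_n]=1$ and $\mathbb E[Y_n^2]=e^{c\eta^2/n}$. Let $n<n'$. Given $(P(t))_{t\ge n'}$, the variable $P(n)$ is binomial with parameters $P(n')$ and $n/n'$. The conditional mean of $Y_n$ is therefore $Y_{n'}$. So $(Y_n)$, read backwards in time, is a positive martingale that ends in $Y:=Y_{n_0}$.

*Its maximum.* We use the maximal inequality of Harremoës [10], and include the short derivation. Take a finite set of times containing $n_0$. Let $Y^*$ be the larger of $1$ and the maximum of $Y_n$ over this set. For $y>1$, Doob's inequality gives $y\,\mathbb P\{Y^*\ge y\}\le\mathbb E[Y\mathbf 1\{Y^*\ge y\}]$. Divide by $y$, integrate over $y>1$, and apply Jensen's inequality under the density $Y$:

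$$\mathbb E[Y^*]-1\le\mathbb E[Y\ln Y^*]=\mathbb E\Big[Y\ln\frac{Y^*}{Y}\Big]+\mathbb E[Y\ln Y]\le\ln\mathbb E[Y^*]+\ln\mathbb E[Y^2].$$

Thus $u:=\ln\mathbb E[Y^*]\ge0$ satisfies $u^2/2\le e^u-1-u\le c\eta^2/n_0$. Monotone convergence and right-continuity extend this bound to the supremum over all $n\ge n_0$. Since $\ln(1+\eta/n)\ge\eta/(n+\eta)$, we get

$$\mathbb E\exp\Big(\eta\sup_{n\ge n_0}\frac{P(n)}{n+\eta}\Big)\le\exp\Big(\eta c+\eta\sqrt{2c/n_0}\Big).$$

*Final step.* Multiply these bounds over $\sigma\in X_U(\pi)$, using independence, and apply Markov's inequality. With probability at least $1-e^{-L}$, at all times,
$$\widehat C(\pi)\le C(\pi)+\sum_{\sigma\in X_U(\pi)}\sqrt{\frac{2c(\sigma)}{n_0(\sigma)}}+\frac L\eta .$$
The sum is at most $\sqrt2\lambda$ by Cauchy–Schwarz and Lemma 1, and $L/\eta=\lambda$. ∎

### 3.4 Errors in the Other Direction

A *batch* is a play of one deterministic policy for duration $M$. Some policies may have $\widehat C$ far below $C$. We show that few batches can be spent on them, provided that the weights roughly dominate $Lc$ outside an exceptional set $J$.

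**Lemma 3.** *Suppose that $J\subseteq U$ satisfies*
$$\sum_{\sigma\in X_U(\pi)\setminus J}\Big(c(\sigma)-\frac{16\,w(\sigma)}L\Big)_+\le\lambda\quad\text{for every policy }\pi.\tag{3}$$
*After spreading $w$, play batches of adaptively chosen policies $\pi_1,\pi_2,\dots$. Let $e_t$ be the value of $C(\pi_t)-\widehat C(\pi_t)$ at the start of batch $t$. Then*
$$\mathbb E\sum_t(e_t-19\lambda)_+\le2\lambda|U|+L\,c(J).$$

*Proof.* Consider $\sigma\in U$ with clock $n\ge n_0$. Put $\zeta_\sigma(n):=\big((1-\lambda)c-P(n)/n\big)_+$. Then

$$c-\frac{P(n)}{n+\eta}=\frac{\eta c}{n+\eta}+\frac{cn-P(n)}{n+\eta}\le\frac{\eta c}{n+\eta}+\lambda c+\zeta_\sigma(n).$$

For $\sigma\notin J$, bound $\frac{\eta c}{n+\eta}$ by $\frac{16w}{\lambda n_0}+(c-16w/L)_+$. For $\sigma\in J$, bound it by $\lambda c+c\,\mathbf 1\{n<LM\}$. Sum over $X_U(\pi_t)$, using Lemma 1, (3) and $C(\pi_t)\le1$:

$$e_t\le19\lambda+\sum_{\sigma\in X_U(\pi_t)}\Big(\zeta_\sigma(n(\sigma))+c(\sigma)\mathbf 1\{\sigma\in J,\ n(\sigma)<LM\}\Big).$$

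The $i$-th batch consistent with $\sigma$ starts at the deterministic clock $n^{(i)}=n_0(\sigma)+(i-1)M\ge iM$. So the indicator terms total at most $L\,c(J)$ over all batches. If $c(\sigma)=0$, then $\zeta_\sigma=0$. Otherwise, (2) and $\sum_{i\ge1}e^{-iz}\le1/z$ give

$$\sum_{i\ge1}\mathbb E[\zeta_\sigma(n^{(i)})]\le\int_{\lambda c}^\infty\sum_{i\ge1}e^{-iMy^2/(2c)}\,dy\le\int_{\lambda c}^\infty\frac{2c}{My^2}\,dy=2\lambda.$$

Summing over $\sigma\in U$ completes the proof. ∎

## 4 Algorithm and Analysis

### 4.1 Sweep-T for the PAC Setting

Our main procedure, Sweep, works in phases. Let $k_\epsilon:=\lceil\log_2(1/\epsilon)\rceil$. Phase $k\ge1$ uses

$$\lambda_k:=2^{-k},\qquad m_k:=1+\min\{k,|k-k_\epsilon|\},\qquad L_k:=\ln(6m_k^2/\delta),$$

with $M$ and $\eta$ as in Section 3. We omit the index $k$ within a phase. Since $\sum_km_k^{-2}\le\sum_{k\ge1}(1+k)^{-2}+\sum_{i\in\mathbb Z}(1+|i|)^{-2}<3$ and $|m_{k+1}-m_k|\le1$, we have

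$$\sum_k2e^{-L_k}\le\delta,\qquad |L_{k+1}-L_k|\le\ln4\le L_k.\tag{4}$$

Each terminal state is accepted, rejected or undecided, and $U$ is the undecided set. A policy is *alive* if it is consistent with every accepted state and with no rejected state. For alive policies, $V(\pi)-V(\pi')=C(\pi')-C(\pi)$.

Each phase selects an alive *leader* $\hat\pi$. For $\sigma\in U$, a *$\sigma$-rival* is an alive policy $\pi$ with $\sigma\in X(\pi)\triangle X(\hat\pi)$. We add a symbol $\bot$, and call every alive policy other than $\hat\pi$ a *$\bot$-rival*.

---

**Algorithm 1: Sweep$(\epsilon,\delta)$**

Set $U\gets\Sigma$. For $k=1,2,\dots$:

1. **Pilot.** Spread unit weights on $U$. Let $\tilde n_k$ be the resulting clocks, and $\tilde c_k(\sigma):=N(\sigma)/\tilde n_k(\sigma)$ for $\sigma\in U$. Set
$$w(\sigma):=1+L\sum_{j=1}^k8^{-|2k-3j|}\,\tilde c_j(\sigma)\ \ (\sigma\in U),\qquad w(\bot):=L\lambda,\qquad W:=w(U)+w(\bot).$$
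2. **Explore.** Spread the weights $w$ on $U$.
3. **Lead.** Repeat $\lceil W\rceil$ times: play a batch of an alive policy minimising $\widehat C$. Pick one of these batches uniformly at random. Let $\hat\pi$ be its policy, and $b$ the value of $\widehat C(\hat\pi)$ at its start.
4. **Evaluate.** Play $\hat\pi$ for duration $MW+\eta$, without updating clocks or counts. Let $Z$ be the number of losses in $U$ during this play, and $\theta:=Z/(MW)+\lambda$. If $\theta-b+3\lambda\le\epsilon$, return $\hat\pi$.
5. **Sweep.** For each $\sigma\in U\cup\{\bot\}$, repeat up to $\lceil w(\sigma)\rceil$ times:
   - if every $\sigma$-rival has $\widehat C>\theta+3\lambda$, *mark* $\sigma$ and move to the next $\sigma$;
   - otherwise, play a batch of a $\sigma$-rival minimising $\widehat C$.
6. **Decide.** If $\bot$ is marked, or all of $U$ is marked, return $\hat\pi$. Otherwise remove the marked states from $U$. Accept those in $X(\hat\pi)$, and reject the rest.

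---

The leader stays alive in step 6, so an alive policy always exists.

The ideal weights would be $1+Lc(\sigma)$, but $c$ is unknown. Step 1 introduces each pilot estimate with a tiny coefficient and raises that coefficient gradually. Thus a rare state can be eliminated before its weight becomes expensive.

To obtain a bound in expectation, we use the parallel simulation of Chen and Li [11]. The algorithm **Sweep-T** runs independent copies of Sweep, where copy $i\ge1$ has mistake probability $\delta_i:=2^{-i-2}\delta$. Round $t=1,2,\dots$ belongs to the copy $i$ for which $2^{i-1}$ is the largest power of $2$ dividing $t$. That copy runs until it has played one more episode or has returned. Sweep-T outputs the first policy returned.

#### 4.1.1 Efficient Implementation

The estimate $\widehat C$ is a sum over terminal states. To exclude a terminal state, give it infinite cost. To require one, forbid the actions that leave its path. A minimising alive policy or $\sigma$-rival is then found in one bottom-up pass of cost $O(|\mathcal S||\mathcal A|+|\Sigma|)$. For $\bot$-rivals, the pass also keeps the best continuation from each state that differs from $\hat\pi$.

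A phase makes $O(W)$ such passes and has duration at least $MW$. The amortised work per episode is therefore $O(|\mathcal S||\mathcal A|+|\Sigma|)$.

#### 4.1.2 Correctness

Call a phase *valid* if $\theta\ge C(\hat\pi)$, and if $\widehat C(\pi^\star)\le C(\pi^\star)+3\lambda$ throughout steps 3–5.

**Proposition 4.** *With probability at least $1-\delta$, all phases of Sweep$(\epsilon,\delta)$ are valid. While the phases are valid, $\pi^\star$ stays alive and any returned policy is $\epsilon$-optimal. Consequently, Sweep-T errs with probability at most $\delta$.*

*Proof.* Given the past, $Z$ is Poisson with mean $(MW+\eta)C(\hat\pi)$. Since $1-e^{-x}\ge x/(1+x)$,
$$\mathbb E\big[e^{-\eta Z/(MW)}\big]\le e^{-\eta C(\hat\pi)}.$$
Markov's inequality gives $\mathbb P\{\theta<C(\hat\pi)\}\le e^{-\eta\lambda}=e^{-L}$. The first claim now follows from Theorem 2 and (4).

Consider a valid phase in which $\pi^\star$ is alive. Throughout step 5,
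$$\widehat C(\pi^\star)\le C(\pi^\star)+3\lambda\le C(\hat\pi)+3\lambda\le\theta+3\lambda.$$
So $\pi^\star$ is not a rival for any marked element. It therefore stays alive, and step 6 can return only $\pi^\star$. Also, $b\le C(\pi^\star)+3\lambda$, so a policy returned in step 4 has $\Delta_{\hat\pi}\le\theta-b+3\lambda\le\epsilon$. The last claim holds because $\sum_i\delta_i\le\delta$. ∎

#### 4.1.3 Sample Complexity

We use two-sided gaps, as in combinatorial pure exploration [12]. With the convention $\min\emptyset=1$, define

$$G_\sigma:=\min\{\Delta_\pi:\sigma\in X(\pi)\triangle X(\pi^\star)\},\qquad G_\bot:=\min_{\sigma\in\Sigma}G_\sigma,\qquad G^\epsilon_\sigma:=\max\{G_\sigma,\epsilon\}.$$

Thus $G_\bot$ is the gap of the second-best policy. The gap $\Delta^\epsilon_\sigma$ of [1] equals $G^\epsilon_\sigma$ for $\sigma\notin X(\pi^\star)$, and lies in $[\epsilon,G^\epsilon_\bot]$ for $\sigma\in X(\pi^\star)$. Hence $\Delta^\epsilon_\sigma\le G^\epsilon_\sigma$ always. Recall $\ell$ from (1).

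**Theorem 5.** *For all $\epsilon,\delta\in(0,1)$, Sweep-T is $(\epsilon,\delta)$-PAC. On every T-MDP, it satisfies $\mathbb E[\tau]=O(\mathcal B(\delta))$, where*

$$\mathcal B(\delta):=\sum_{\sigma\in\Sigma}\frac{1+q(\sigma)\,\ell(G^\epsilon_\sigma)}{(G^\epsilon_\sigma)^2}+\frac{\ell(G^\epsilon_\bot)}{G^\epsilon_\bot}.$$

**Corollary 6.** *Sweep-T satisfies (1), and also*
$$\mathbb E[\tau]=O\Big(\frac{|\Sigma|+Q\ln(2/\delta)}{\epsilon^2}\Big).$$

*Proof.* As a function of $\ln g$, $\ell$ is $\frac12$-Lipschitz, and $\ell\ge\ln2>\frac12$. So $\ell(g)/g$ decreases on $[\epsilon,1]$, and lowering any gap increases $\mathcal B$. For (1), replace $G^\epsilon_\sigma$ by $\Delta^\epsilon_\sigma$ in the sum. The terms from $X(\pi^\star)$ then absorb the last term of $\mathcal B$, because $q(X(\pi^\star))=1$. For the second bound, replace every gap by $\epsilon$, and use $\ell(\epsilon)=\ln(2/\delta)$ and $Q\ge1$. ∎

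The proof of Theorem 5 takes up the rest of this subsection. We first show that one phase removes nearly all the weight carried by states with large gaps. Let $\kappa:=2^{15}$.

**Lemma 7.** *Condition on the history up to the end of step 1 of a phase in which $\pi^\star$ is alive. Let $J$ satisfy (3), and put*
$$\Gamma:=L\,c(J)/\lambda,\qquad D:=\{\sigma\in U\cup\{\bot\}:G^\epsilon_\sigma\le4\kappa\lambda\}.$$
*If the phase is valid and does not return, let $R$ be the set of unmarked elements of $U\cup\{\bot\}$. Otherwise let $R:=\emptyset$. Then*
$$\mathbb E[w(R)]\le w(D)+2^{-10}(W+\Gamma).$$

*Proof.* Call a batch in step 3 or 5 *inaccurate* if $e_t>\kappa\lambda$, and let $I$ be the number of such batches. Since $\kappa-19\ge\kappa/2$, Lemma 3 gives
$$\mathbb E[I]\le(4W+2\Gamma)/\kappa.$$
Let $E_1$ be the event that the batch picked in step 3 is inaccurate. Then $\mathbb P(E_1)\le\mathbb E[I]/W$.

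Let $E_2$ be the event that $\theta>C(\hat\pi)+\kappa\lambda$. By (3),
$$C(\hat\pi)\le16\,w(U)/L+\lambda+c(J)\le16\,W/L+c(J).$$
Note that $\eta/(MW)=L\lambda/W\le1$. Given $\hat\pi$, the variable $Z/(MW)$ therefore has variance at most $2/(MW)\le2\lambda^2$. Its mean is
$$C(\hat\pi)(1+L\lambda/W)\le C(\hat\pi)+16\lambda+\lambda\Gamma/W.$$
Hence $\mathbb E[(\theta-C(\hat\pi))_+]\le\lambda(19+\Gamma/W)$, and $\mathbb P(E_2)\le(19+\Gamma/W)/\kappa$.

Suppose that the phase is valid and that neither $E_1$ nor $E_2$ occurs. Then
$$b\le C(\pi^\star)+3\lambda,\qquad C(\hat\pi)\le b+\kappa\lambda,\qquad\theta\le b+2\kappa\lambda.$$
If $\epsilon>4\kappa\lambda$, step 4 returns and $R=\emptyset$.

Otherwise, consider $\sigma\in R\setminus D$, so that $G_\sigma>4\kappa\lambda$. Since $\Delta_{\hat\pi}\le(\kappa+3)\lambda<G_\sigma$, the leader agrees with $\pi^\star$ on $\sigma$. For $\sigma=\bot$, this means $\hat\pi=\pi^\star$. So every $\sigma$-rival $\pi$ has $C(\pi)>C(\pi^\star)+4\kappa\lambda$. A rival is played only when
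$$\widehat C(\pi)\le\theta+3\lambda\le C(\pi^\star)+(2\kappa+6)\lambda.$$
Thus all $\lceil w(\sigma)\rceil$ batches played for $\sigma$ are inaccurate, and $w(R\setminus D)\le I$.

In all cases, then, $w(R)\le w(D)+I+W\,\mathbf 1\{E_1\cup E_2\}$. The right side has mean at most $w(D)+(27W+5\Gamma)/\kappa$, which proves the lemma. ∎

*Proof of Theorem 5.* We first analyse one run of Sweep$(\epsilon,\delta)$. Call a phase *regular* if it is started and all earlier phases were valid. By Proposition 4, $\pi^\star$ is alive in every regular phase. Set $W_k$, $\Gamma_k$ and $\tilde c_k$ to zero, and $U_k$ to $\emptyset$, unless phase $k$ is regular. Set $\tilde c_k=0$ outside $U_k$, and let $a_k:=\mathbb E[W_k]$.

Pilot estimates are conditionally unbiased, so $\mathbb E[\tilde c_j(\sigma)]\le q(\sigma)$. Also, $\sum_j8^{-|2k-3j|}\le2$. Therefore

$$\mathbb E\big[w_k(\sigma)\mathbf 1\{\sigma\in U_k\}\big]\le1+2L_k\,q(\sigma).\tag{5}$$

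In particular, every $a_k$ is finite, and $a_1=O(|\Sigma|+L_1Q)$.

*The exceptional set.* Given $k$, let $j\in\{1,\dots,k\}$ be the integer with $|2k-3j|\le1$. Put $\xi_k:=\lambda_k/\lambda_j^2\ge2^{(k-2)/3}$ and
$$J_k:=\{\sigma\in U_k:\ c(\sigma)\,\tilde n_j(\sigma)>\xi_k\ \text{ and }\ \tilde c_j(\sigma)<c(\sigma)/2\}.$$
For $\sigma\in U_k\setminus J_k$, either $c(\sigma)\le2\tilde c_j(\sigma)\le16\,w_k(\sigma)/L_k$, or $c(\sigma)\le\xi_k/\tilde n_j(\sigma)$. Since $U_k\subseteq U_j$, Lemma 1 applied to pilot $j$ bounds the sum in (3) by $\xi_k\lambda_j^2=\lambda_k$. So $J_k$ satisfies (3).

By (2), applied at the start of phase $j$, we have $\mathbb P\{\sigma\in J_k\}\le e^{-\xi_k/8}$. Hence
$$\mathbb E[\Gamma_k]\le2^kL_kQ\,e^{-\xi_k/8}=O(8^{-k}L_kQ).$$

*A recurrence.* By (4), $L_{k+1}\le2L_k$. So $w_{k+1}(\bot)\le w_k(\bot)$, and for $\sigma\in U_{k+1}$,
$$w_{k+1}(\sigma)\le128\,w_k(\sigma)+8^{-k-1}L_{k+1}\tilde c_{k+1}(\sigma).$$
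If phase $k+1$ is regular, then $U_{k+1}\cup\{\bot\}$ is the set $R$ of phase $k$.

For $\sigma\in\Sigma\cup\{\bot\}$, let $k_\sigma:=\lfloor17+\log_2(1/G^\epsilon_\sigma)\rfloor$. This is the last phase in which $\sigma$ can belong to $D$. Define
$$d_k:=\sum_{\sigma\in\Sigma:\ k\le k_\sigma}\big(1+2L_kq(\sigma)\big)+L_k\lambda_k\mathbf 1\{k\le k_\bot\}.$$
Lemma 7 and (5) give
$$a_{k+1}\le\tfrac18a_k+128\,d_k+O(8^{-k}L_kQ).$$
Multiply by $4^{k+1}$, sum over $k<n$, rearrange, and let $n\to\infty$. Since $L_k\le kL_1$ by (4), we obtain
$$\sum_k4^ka_k=O\Big(|\Sigma|+L_1Q+\sum_k4^kd_k\Big).$$

*Summing the gap terms.* By (4), $L_k\le(1+k'-k)L_{k'}$ for $k\le k'$. So $\sum_{k\le k'}r^kL_k=O(r^{k'}L_{k'})$ for $r\in\{2,4\}$, and
$$\sum_k4^kd_k=O\Big(\sum_{\sigma\in\Sigma}4^{k_\sigma}\big(1+L_{k_\sigma}q(\sigma)\big)+2^{k_\bot}L_{k_\bot}\Big).$$
We have $2^{k_\sigma}\le2^{17}/G^\epsilon_\sigma$. We also have $m_{k_\sigma}\le19+\min\{\log_2(1/G^\epsilon_\sigma),\log_2(G^\epsilon_\sigma/\epsilon)\}$, so $L_{k_\sigma}=O(\ell(G^\epsilon_\sigma))$. Finally, $|\Sigma|+L_1Q=O(\mathcal B(\delta))$, since gaps are at most $1$. Thus
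$$\sum_k4^ka_k=O(\mathcal B(\delta)).$$

Steps 1–5 have durations at most $MW$, $MW$, $2MW$, $2MW$ and $3MW$, respectively. Each duration is fixed before its Poisson number of episodes is drawn. So the expected number of episodes in regular phases is at most $9\sum_k4^ka_k\le C_1\mathcal B(\delta)$, for a universal constant $C_1$. Since $W_k\ge1$ in a regular phase, there are almost surely finitely many regular phases.

*Final step.* All phases of copy $i$ are valid with probability at least $7/8$. By Markov's inequality, that copy therefore returns within $8C_1\mathcal B(\delta_i)$ episodes with probability at least $3/4$. These events are independent across copies. Moreover, $\mathcal B(\delta_i)\le(i+3)\mathcal B(\delta)$, because $\ell\ge\ln2$.

If copy $i$ returns after $n$ episodes, it does so by round $2^i(n+1)$. Considering the first copy for which the above event occurs, we get
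$$\mathbb E[\tau]\le\sum_{i\ge1}4^{-(i-1)}\,2^i\big(8C_1(i+3)\mathcal B(\delta)+1\big)=O(\mathcal B(\delta)).$$
In particular, Sweep-T stops almost surely. Proposition 4 bounds its mistake probability. ∎

### 4.2 Lower Bounds

Each part of $\mathcal B(\delta)$ is needed.

**Theorem 8.** *There is a universal $c_0>0$ such that the following hold for every $(\epsilon,\delta)$-PAC algorithm with $\delta\le1/8$.*

*(a) Let the root have one action, leading to $m\ge1$ equiprobable states. Let each of these have $K\ge2$ actions, each leading to one terminal state, so that $|\Sigma|=mK$ and $Q=K$. If $\epsilon\le1/32$, then for some Bernoulli returns with means in $[\frac12,\frac12+8\epsilon]$,*
$$\mathbb E[\tau]\ge c_0\,\frac{|\Sigma|+Q\ln(1/\delta)}{\epsilon^2}.$$

*(b) Let the root actions come in identical pairs, each pair with an arbitrary subtree and arbitrary transition probabilities. Let all returns below action $a$ be Bernoulli with mean $\frac12-g_a$, where $\min_ag_a=0$. If $\epsilon$ and all $g_a$ are at most $1/(24|\Sigma|)$, then on this instance*
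$$\mathbb E[\tau]\ge c_0\sum_{\sigma\in\Sigma}\frac{q(\sigma)\ln(1/\delta)}{(G^\epsilon_\sigma)^2}.$$

*(c) On every instance with $G^\epsilon_\bot\le1/6$, we have $\mathbb E[\tau]\ge c_0\ln(1/\delta)/G^\epsilon_\bot$.*

The proof uses standard changes of measure and is given in Appendix A. Bernoulli returns become known rewards if each terminal state is split into two, with returns $0$ and $1$. Splitting doubles $|\Sigma|$ and preserves $Q$ and the gaps. So parts (a) and (b) also apply to the model of [1].

Part (a) has two consequences.

- **The gap term is optimal.** For $m\ge8$, every state in these instances has $q(\sigma)=1/m$ and $\Delta^\epsilon_\sigma=\epsilon$. Any valid bound of the form $\sum_\sigma f(q(\sigma),\Delta^\epsilon_\sigma,\delta)$ must therefore satisfy $f(q,g,\delta)\ge c_0(1+q\ln\frac1\delta)/g^2$ for all such $q$ and all $g\le1/32$. Our term exceeds this only by a constant and an iterated logarithm. The latter cannot be removed even for two-armed bandits [4].
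- **The worst-case rate is exact.** Fix integers $N\ge K\ge2$ and take $m=\lfloor N/K\rfloor$. Together with Corollary 6, part (a) shows that the minimax sample complexity over T-MDPs with $|\Sigma|\le N$ and $Q\le K$ is $\Theta\big((N+K\ln\frac1\delta)/\epsilon^2\big)$, for all $\epsilon\le1/32$ and $\delta\le1/8$.

## 5 Related Work and Discussion

The closest work is that of Shah et al. [1]. From it we take the model, the decomposition of values over terminal states, and the sharing of data among consistent policies. They attribute the absence of $1/q(\sigma)$ factors from their bound to known rewards. Theorem 5 shows that this assumption is unnecessary. Tirinzoni et al. [13] give near-optimal gap bounds for deterministic MDPs, including trees. A tree with one child per action is a bandit, and there (1) recovers both median elimination [2] and exponential-gap elimination [3].

Worst-case bounds from the games literature [6, 7] apply to T-MDPs. They are linear in the size of the tree only up to logarithmic factors, and they multiply that size by a power of $\log\frac1\delta$. For general MDPs with per-step rewards in $[0,1]$, Zamir et al. [14] recently obtained $O(H^3SA\,\epsilon^{-2}\log\frac2\delta)$, provided that $\epsilon$ is polynomially small and $\delta$ is not too small. On trees, Corollary 6 needs neither restriction, and it reduces the coefficient of $\log\frac1\delta$ from the size of the tree to $Q$. In the worst case, T-MDPs are thus no harder than the contextual bandits of Theorem 8(a). By contrast, Chen [15] shows that general horizon-free MDPs are strictly harder than contextual bandits for regret.

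Instance-dependent PAC bounds for general MDPs use local gaps or experimental designs [16, 17, 18, 19]. They carry powers of the horizon and further size-dependent terms. Kone and Jamieson [20] attain the optimal constant as $\delta\to0$, for exact identification with Gaussian rewards. Our bound holds at every $\delta$ and has no such terms.

Our bound is not, however, optimal on every instance. Suppose that $m$ equiprobable states each have two actions whose values differ by a constant. As $\epsilon\to0$, our bound is at least of order $m^3$, while separate tests at each state need only $O(m\log\frac m\delta)$ episodes. Alternating episodes between Sweep-T and any other PAC algorithm, each run with $\delta/2$, gives the better of the two guarantees within a factor of $2$.

Several of our ingredients have been credited where they are used. In addition, eliminating a constant fraction of poor candidates per phase follows Karnin et al. [3]. That exploration followed by greedy play can avoid a union bound was shown for bandits by Li et al. [21]. To our knowledge, the new elements are Theorem 2, the sweep over rivals with its analysis through Lemma 3, and the gradually introduced weights.

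## 6 Conclusion and Future Work

We have identified the optimal gap term for PAC learning in T-MDPs, up to an iterated logarithm, and the worst-case sample complexity up to a constant. One efficient algorithm attains both without knowing the rewards.

The constants in our analysis are large, and we have not tested Sweep-T empirically. We have also not addressed the regret bound of [1]. Natural next steps are a practical variant, and a version that discovers the tree as it plays.

## Appendix A: Proof of Theorem 8

We may assume that $\mathbb E[\tau]<\infty$. Take two instances on the same tree. Let $\nu_\pi$ and $\nu'_\pi$ be their laws for one episode under $\pi$, and let $T_\pi$ be the number of plays of $\pi$. The chain rule and data processing (as in [22, Lemma 1]) give, for any event $E$ determined by the output,

$$\mathcal K:=\sum_\pi\mathbb E[T_\pi]\,\mathrm{KL}(\nu_\pi\|\nu'_\pi)\ \ge\ \mathrm{kl}\big(\mathbb P(E),\mathbb P'(E)\big).$$

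Here $\mathrm{kl}$ is the Bernoulli divergence. Since $\mathrm{kl}(x,y)\ge x\ln\frac1y-\ln2$ and $\delta\le1/8$,

$$\mathbb P(E)\ge\tfrac12\ \text{ and }\ \mathbb P'(E)\le\delta\quad\Longrightarrow\quad\mathcal K\ge\tfrac16\ln\tfrac1\delta.\tag{6}$$

We also use $\mathrm{kl}(x,y)\le6(x-y)^2$ for $y\in[\frac14,\frac34]$.

**Part (a).** Let $T$ be the supremum of $\mathbb E[\tau]$ over the stated family. It suffices to bound $T$ below by a constant times each of the two terms.

First let all means be $\frac12$. For all but at most one action $a$, with probability at least $\frac12$ the output takes $a$ in at most half of the $m$ states. Raise the mean of such an action by $4\epsilon$ in every state. Those outputs then have gap at least $2\epsilon$. By (6), in the original instance action $a$ is taken at least $\ln(1/\delta)/(576\epsilon^2)$ times in expectation. Hence
$$T\ge(K-1)\ln(1/\delta)/(576\epsilon^2).$$

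Next, following [23], choose one action uniformly and independently in each state, and raise its mean by $h:=8\epsilon$. An $\epsilon$-optimal policy takes the chosen action in at least $7/8$ of the states. So the output does so in an expected fraction of at least $(7/8)^2>3/4$.

Fix a state and the choices in all other states. Compare with the instance in which no mean at this state is raised. There, the state is visited at most $T/m$ times in expectation. The divergences $\mathcal K$ to the $K$ possible choices therefore sum to at most $6h^2T/m$. By Pinsker's and Jensen's inequalities, the output takes the chosen action at this state with probability at most $\frac1K+\sqrt{3h^2T/(mK)}$. Averaging over states gives $T\ge mK/(48h^2)$.

**Part (b).** Since the best action has a twin, $G_\sigma=g_a$ for every $\sigma$ below $a$. Let $Q_a\ge1$ be the sum of $q(\sigma)$ below $a$. Let $T_a$ be the expected number of episodes that start with $a$, and $\bar n(\sigma)$ the expected number whose policy is consistent with $\sigma$.

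In each pair, take an action $a$ that the output avoids with probability at least $\frac12$. Draw a policy starting with $a$ as follows.

- With probability $\frac12$, draw it in proportion to $\mathbb E[T_\pi]$, or arbitrarily if $T_a=0$.
- Otherwise, take a policy consistent with a uniformly random terminal state below $a$.

For $\sigma$ below $a$, let $x(\sigma)$ be the probability that the drawn policy is consistent with $\sigma$. Then $x(\sigma)\ge1/(2|\Sigma|)$ and $\bar n(\sigma)\le2T_a\,x(\sigma)$. The quantity $z:=\sum_{\sigma\in X(\pi)}q(\sigma)/x(\sigma)$ has mean $Q_a$ under this draw, so we can fix $\pi$ with $z\ge Q_a$.

Put $h:=3\max\{g_a,\epsilon\}$. Raise the mean at each $\sigma\in X(\pi)$ by $h/(z\,x(\sigma))$, which is at most $2h|\Sigma|\le\frac14$. The value of $\pi$ rises by $h$, to at least $\frac12+2\epsilon$. So no policy that avoids $a$ is $\epsilon$-optimal in the new instance. Moreover,
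$$\mathcal K\le6\sum_{\sigma\in X(\pi)}\bar n(\sigma)\,q(\sigma)\frac{h^2}{z^2x(\sigma)^2}\le\frac{12\,T_ah^2}{Q_a}.$$
By (6), $T_a\ge Q_a\ln(1/\delta)/(72h^2)$. Summing over the pairs proves the claim.

**Part (c).** Take $\pi'\ne\pi^\star$ with $\Delta_{\pi'}=G_\bot$. There is a state whose path both policies follow, and at which they act differently. Below that state, choose one terminal state from $X(\pi')$ and one from $X(\pi^\star)$. No policy is consistent with both. So one of them, $\sigma$, satisfies $\mathbb P\{\sigma\notin X(\hat\pi)\}\ge\frac12$.

Consider a deterministic instance with reach probabilities $q^\circ$ and $q^\circ(\sigma)=1$. Let its return be $1$ at $\sigma$ and $0$ elsewhere. Put $\alpha:=3G^\epsilon_\bot\le\frac12$. Let each episode follow this instance with probability $\alpha$, and the original instance otherwise.

The mixture is again a T-MDP on the same tree. Its reach probabilities are $q'=(1-\alpha)q+\alpha q^\circ$, and its transition probabilities are $q'(s')/q'(s)$ wherever $q'(s)>0$. Its return laws are the corresponding mixtures.

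In the mixture, a policy inconsistent with $\sigma$ has value at most $(1-\alpha)V(\pi^\star)$. One of $\pi'$ and $\pi^\star$ exceeds this value by at least $\alpha-G_\bot>\epsilon$. Each episode contributes divergence at most $\ln\frac1{1-\alpha}\le2\alpha$. By (6), $\mathbb E[\tau]\ge\ln(1/\delta)/(12\alpha)$. ∎
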